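\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\tO}{\widetilde{\mathcal{O}}}

\title{A Stochastic Variance Reduced Centroid Method and the Minibatch Complexity of Smooth Convex Finite Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
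\maketitle

\begin{abstract}
We study how many rounds are needed to minimize the average of $n$ convex $L$-smooth functions when $b\le n$ component gradients can be evaluated in each round. Suppose that the curvature of the average is bounded by an unknown matrix with eigenvalues at most $\lambda_1\ge\lambda_2\ge\cdots$, where $\lambda_1\le L$. For accuracy $\eps$ and initial distance $R$, put $\kappa=LR^2/\eps$ and $K=\#\{j:\lambda_jR^2\ge\eps j^2\}$. For $K\ge8$ we show that the answer is
\[
K+\frac nb\min\Big\{K,\ 1+\sqrt{\kappa/n}\Big\}
\]
up to a factor $\mathcal O(\log^2(n\kappa))$. The lower bound holds in high dimension for randomized algorithms with bounded queries. The upper bound comes from a variance reduced centroid method, in which the cost of localizing the solution and the cost of sampling add instead of multiplying. For linear models with normalized data it takes $\tO(\kappa^{1/3}+(n+\sqrt{n\kappa})/b)$ rounds, whereas accelerated variance reduced methods have $\sqrt\kappa$ as the first term. In dimension $d$ it takes $\tO(d+(n+\sqrt{n\kappa})/b)$ rounds, even with a regularizer $g(Bx)$, where $g$ is convex and Lipschitz and $B$ is any matrix. All bounds count oracle calls only, not internal arithmetic.
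\end{abstract}

\section{Introduction.}
Many models of statistical learning and image reconstruction have the form
\begin{equation}\label{pb}
\min_{x\in\R^d}\ F(x)=f(x)+g(Bx),\qquad f(x)=\frac1n\sum_{i=1}^nf_i(x),
\end{equation}
where every $f_i$ is convex with $L$-Lipschitz gradient, $g$ is convex and $B$ is a matrix. In graph guided logistic regression, $f_i$ is the loss on one sample and $B$ encodes a graph on the features. In computerized tomography (CT), $f_i$ measures the misfit of one projection and $g\circ B$ is the total variation.

When $n$ is large, the standard tool is the stochastic variance reduced gradient (SVRG) \cite{JZ,XZ}. Zhu and Zhang \cite{ZZ} combined it with the primal dual fixed point method (PDFP) \cite{CHZ}, so that an iteration needs only a minibatch gradient, products with $B$ and $B^T$, and the proximal map of the conjugate $g^*$. Their 2D CT experiments showed that the benefit of sampling depends on the hardware. The stochastic method was the fastest on a GPU with 768 cores, but it had no clear advantage over the full batch method on one with 4608 cores. It was also observed in \cite{PKP} that the method with the fewest passes over the data can be the slowest in time. This leads to the following question. Call a \emph{round} the simultaneous evaluation of at most $b$ components and their gradients. How many rounds are needed, and up to which $b$ do additional cores give a proportional speedup?

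Let first $g=0$. Let $R$ bound the distance to a solution, let $\eps$ be the accuracy and put $\kappa=LR^2/\eps$. Suppose that the Hessian of $f$ is bounded by a matrix $M$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Accelerated minibatch methods \cite{AZ,MS} need
\begin{equation}\label{old}
\tO\Big(\sqrt{\lambda_1R^2/\eps}+\frac{n+\sqrt{n\kappa}}b\Big)
\end{equation}
rounds, where $\tO$ hides logarithmic factors. Neither term can be improved if only $\lambda_1$ and $L$ are prescribed \cite{NY,WS,WWSMS}. In the applications above, however, $M$ has few large eigenvalues. Its trace is at most $L$ for a linear model with normalized data, its eigenvalues decay in CT, and often $d\ll n$.

Methods that use exact gradients can profit from such structure. Cutting plane methods need $\tO(d)$ gradients \cite{NY}; see \cite{All} for a recent deterministic one. For quadratic functions, conjugate gradients pay only additively for outlying eigenvalues \cite{AL}. Liu et al.\ \cite{Liu} obtained the exponent $1/3$ for quadratics under a trace bound, with extensions to Lipschitz Hessians and to empirical risk minimization. A related effect for matrix games is shown in \cite{KOS}. But an exact gradient costs $n/b$ rounds, and a cut computed from a noisy gradient may remove the solution. Nesting a cutting plane method and a variance reduced method, as in \cite{GAG}, multiplies their costs. Bubeck and Lee \cite{BL}, who combined cutting planes with gradient steps, asked whether there is a stochastic version of their method and how it would compare with SVRG.

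In this paper we give a localization method for which the two costs add. For general convex components, and without knowledge of $M$, it replaces the first term of \eqref{old} by
\begin{equation}\label{K}
K=\#\{j\ge1:\ \lambda_jR^2\ge\eps j^2\}\ \le\ \min\big\{\sqrt{\lambda_1R^2/\eps},\ (R^2\operatorname{tr}M/\eps)^{1/3},\ d\big\}.
\end{equation}
We also prove a lower bound. For every prescribed spectrum with $\lambda_1\le L$ and $K\ge8$, and every $b\le n$, the optimal number of rounds is
\begin{equation}\label{law}
K+\frac nb\min\Big\{K,\ 1+\sqrt{\kappa/n}\Big\}
\end{equation}
up to logarithmic factors. Here the worst case is taken over all dimensions, and the algorithms are randomized and have bounded queries. For example, a linear model with $\kappa=n$ is solved with $\tO(n)$ component gradients in $\tO(n^{1/3})$ rounds, while \eqref{old} with $\lambda_1$ of order $L$ gives $\tO(n^{1/2})$ rounds. For a Lipschitz regularizer, the method accesses $g\circ B$ in the same way as PDFP and needs $\tO(d+(n+\sqrt{n\kappa})/b)$ rounds. These are statements about oracle calls. The method computes moments of log-concave distributions, and we do not count that work.

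The main idea is to replace the cut by the maximum of two tangent planes of the \emph{same} sampled function. This maximum lies below the sampled function, so sampling errors cancel in expectation at the solution. Its kink still contracts the current distribution, as a cut would. The other ingredients are known: continuous exponential weights \cite{HEK}, an extragradient point \cite{Ko}, the negative momentum of \cite{AZ}, the partial acceptance of an accelerated step \cite{CHJJS}, the fast initial growth of the weights in \cite{SJM}, and the median trick \cite{NY,HS}. The lower bound adapts the hidden chains of \cite{WS,WWSMS}.

Section 2 describes the algorithms. Section 3 states the complexity results, whose proofs are in the Appendix. Section 4 applies them to the two models above, and Section 5 concludes.

\section{Algorithm.}
We write $\nm{p}_\Sigma=(p^T\Sigma p)^{1/2}$, $\log_+t=\max\{\log t,0\}$, and
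$D_\varphi(x,y)=\varphi(x)-\varphi(y)-\ip{\nabla\varphi(y)}{x-y}$.
The method is stated for
\begin{equation}\label{smooth}
F=f+h,
\end{equation}
where $h$ is convex and differentiable and $\nabla h$ is computed exactly. If $g$ is smooth we take $h=g\circ B$. Otherwise we take $h=g_\alpha\circ B$, where \cite{Ne05}
\begin{equation}\label{moreau}
g_\alpha(y)=\max_v\Big\{\ip vy-g^*(v)-\frac\alpha2\nm v^2\Big\},\qquad
\nabla h(x)=B^T\,\mathrm{Prox}_{g^*/\alpha}(Bx/\alpha).
\end{equation}

\begin{definition}
A \emph{batch} $J$ is a list of $b$ independent uniform indices from $\{1,\dots,n\}$. For a snapshot $\tilde x$, the sampled objective is
\[
F_J(x)=h(x)+f(\tilde x)+\ip{\nabla f(\tilde x)}{x-\tilde x}+\frac1b\sum_{i\in J}D_{f_i}(x,\tilde x).
\]
It is convex, $\E F_J=F$, and $\nabla F_J$ is the SVRG estimator.
\end{definition}

\begin{definition}
To compute the \emph{pilot gradient} $\mathrm{Med}_q(y)$, draw $q$ new batches and form the $q$ vectors $\nabla F_J(y)$. Around each of them take the smallest ball containing more than $q/2$ of these vectors. Return a vector whose ball has the least radius.
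\end{definition}

We use two classical facts. Let $\pi$ be a probability measure with density proportional to $\exp(-\nm{w-x_0}^2/(2s^2)-V(w))$, where $V:\R^d\to\R$ is convex. Let $z$ be its mean (centroid) and $\Sigma$ its covariance.
\begin{itemize}
\item[(F1)] If $\varphi$ is $a$-Lipschitz, then $\log\E_\pi e^{\varphi}\le\E_\pi\varphi+s^2a^2/2$. In particular $\Sigma\preceq s^2I$. This is the logarithmic Sobolev inequality combined with Herbst's argument \cite{BoL,Le}.
\item[(F2)] There is an absolute constant $c_0\in(0,1]$ such that, for all $p\neq0$, the variable $X=\ip p{w-z}$ satisfies $\E_\pi|X|\ge c_0\nm p_\Sigma$ and $\E_\pi\exp(c_0|X|/\nm p_\Sigma)\le2$. This follows from Borell's lemma \cite[Section 2.4]{BGVV}.
\end{itemize}
Fix the absolute constants
\[
\delta=c_0/16,\qquad \sigma_0=\delta c_0^2/16,\qquad \iota=\delta\sigma_0/1024 .
\]
The notation $\pi\leftarrow e^{-U}\pi$ includes normalization to a probability measure.

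\begin{center}
\fbox{\begin{minipage}{0.95\textwidth}
\textbf{Algorithm 1: variance reduced centroid method for general convex problems}\\[-4pt]
\rule{\linewidth}{1.5pt}
\textbf{Input:} $x_0$, radius $R$, accuracy $\eps$, initial gap bound $\Delta\ge\eps$, batch size $b$, budget $T$.\\
Set $m=\lceil n/b\rceil$, $q=\lceil8\log(16T)\rceil$, $s^2=R^2/(\iota T)$, $\pi=N(x_0,s^2I)$, $\tilde x=x_0$, $W=\iota T/\Delta$.\\[3pt]
\textbf{while} $W<T/\eps$ \textbf{do} (one epoch)\\
\hspace*{1em}Compute $\nabla f(\tilde x)$. Set $x=\tilde x$, $A=W/2$, $c=W/(2m)$, $\gamma=12\sqrt{W/(\eps T)}$, $\tau=m$.\\
\hspace*{1em}\textbf{while} $\tau>0$ \textbf{do} (one iteration)
\begin{enumerate}\setlength{\itemsep}{1pt}
\item Let $z,\Sigma$ be the mean and covariance of $\pi$. As long as $\nm{z-x_0}>2R$, set $\pi\leftarrow e^{-\ip{z-x_0}{w}/(2s^2)}\pi$ and recompute $z,\Sigma$.
\item $S=A+c+\gamma$, \ $y=(Ax+c\tilde x+\gamma z)/S$, \ $P=\mathrm{Med}_q(y)$.
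\item $z'=z-\delta\Sigma P/\nm P_\Sigma$ ($z'=z$ if $P=0$), \ $y'=(Ax+c\tilde x+\gamma z')/S$, \ $P'=\mathrm{Med}_q(y')$.
\item $\beta=\min\big\{1,\ \tau,\ \sigma_0/(\gamma\nm P_\Sigma+\gamma\nm{P'}_\Sigma)\big\}$, where $\sigma_0/0=\infty$.
\item Draw a new batch $J$. Set $v=\beta\gamma\nabla F_J(y)$, $v'=\beta\gamma\nabla F_J(y')$ and $\pi\leftarrow e^{-U}\pi$, where
\[
U(w)=\tfrac12\ip{v+v'}{w-z}+\tfrac14\,|\ip{v'-v}{w-z}| .
\]
\item $x\leftarrow\dfrac{Ax+\beta(c\tilde x+\gamma z')}{A+\beta(c+\gamma)}$, \quad $A\leftarrow A+\beta(c+\gamma)$, \quad $\tau\leftarrow\tau-\beta$.
\end{enumerate}
\hspace*{1em}\textbf{end while}\\
\hspace*{1em}$\tilde x\leftarrow x$, \ $W\leftarrow A$.\\
\textbf{end while}\\
\textbf{Output:} $\tilde x$. The run is also stopped as soon as $T$ iterations have been made in total.
\end{minipage}}
\end{center}

The pilot gradients determine the second point and the step length before $J$ is drawn. The absolute value in $U$ is what changes the shape of $\pi$. Without it, $\pi$ would remain a Gaussian with covariance $s^2I$, and Step 5 would be an ordinary stochastic gradient step for $z$.

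\begin{center}
\fbox{\begin{minipage}{0.95\textwidth}
\textbf{Algorithm 2: restarted method for strongly convex problems}\\[-4pt]
\rule{\linewidth}{1.5pt}
\textbf{Input:} $x_0$, modulus $\mu$, accuracy $\eps$, initial gap bound $\Delta_0>\eps$, $b$, $T$, $\zeta\in(0,1)$.\\
Set $k_0=\lceil\log_2(\Delta_0/\eps)\rceil$ and $\Delta_k=2^{-k}\Delta_0$.\\
\textbf{for} $k=0,\dots,k_0-1$: run Algorithm 1 independently $\lceil\log_4(k_0/\zeta)\rceil$ times from $x_k$, with radius $\sqrt{2\Delta_k/\mu}$, accuracy $\Delta_k/2$ and gap bound $\Delta_k$. Let $x_{k+1}$ be an output with the least value of $F$.\\
\textbf{Output:} $x_{k_0}$.
\end{minipage}}
\end{center}

\section{Convergence Analysis.}
Throughout, $1\le b\le n$, $F^*=\inf F$ and $\kappa=LR^2/\eps$. The letter $C$ denotes a sufficiently large absolute constant.

\begin{assumption}\label{A1}
Each $f_i:\R^d\to\R$ is convex and has an $L$-Lipschitz gradient, $L\ge0$.
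\end{assumption}

\begin{definition}
Let $M\succeq0$. A convex differentiable function $\varphi$ is \emph{$M$-smooth} if $D_\varphi(x,y)\le\frac12\nm{x-y}_M^2$ for all $x,y\in\R^d$. For $H\succeq0$ with eigenvalues $\lambda_1(H)\ge\lambda_2(H)\ge\cdots$, continued by zeros, define
\[
\N(H)=\inf_{\rho>0}\Big\{\sqrt\rho+\sum_j\log_+\frac{\lambda_j(H)}\rho\Big\}.
\]
\end{definition}

\begin{proposition}\label{prop}
For $H,H'\succeq0$ the following hold.
\begin{itemize}
\item[(i)] $\N(H)\le\min\{\sqrt{\lambda_1(H)},\ 2(\operatorname{tr}H)^{1/3},\ 1+\operatorname{rank}(H)\log_+\lambda_1(H)\}$.
\item[(ii)] $\N(H)\le(k+1)(1+\log_+\lambda_1(H))$, where $k=\#\{j:\lambda_j(H)\ge j^2\}$.
\item[(iii)] $\N(tH)\le\sqrt t\,\N(H)$ for $t\ge1$, and $\N(H+H')\le2\N(H)+2\N(H')$.
\item[(iv)] If $\lambda_j(H)\le\Lambda j^{-r}$ for all $j$, with $\Lambda,r>0$, then $\N(H)\le(1+r)\Lambda^{1/(2+r)}$.
\end{itemize}
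\end{proposition}

\begin{lemma}\label{var}
Under Assumption \ref{A1}, for fixed $\tilde x$ and $y$,
\[
\E\nm{\nabla F_J(y)-\nabla F(y)}^2\le \mathcal V(y):=\frac{2L}b\,D_F(\tilde x,y).
\]
Moreover, $\nm{\mathrm{Med}_q(y)-\nabla F(y)}\le6\sqrt{\mathcal V(y)}$ with probability at least $1-e^{-q/8}$.
\end{lemma}

Both parts of Lemma \ref{var} are standard \cite{AZ,HS}.

\subsection{Convergence of Algorithm 1}

\begin{theorem}\label{main}
Let Assumption \ref{A1} hold and let $F=f+h$ in \eqref{smooth} be $M$-smooth. Suppose that $\Delta\ge\max\{\eps,F(x_0)-F^*\}$, and that some $u$ with $\nm{u-x_0}\le R$ satisfies $F(u)\le F^*+\iota\eps$. Put $\ell=\lceil\log_2\log_2(4\Delta/\eps)\rceil$. If
\begin{equation}\label{T}
T\ge C\Big(\N(R^2M/\eps)+\frac{n\ell+\sqrt{n\kappa}}b\Big),
\end{equation}
then the output of Algorithm 1 satisfies $F(\tilde x)-F^*\le\eps$ with probability at least $3/4$. The algorithm uses $\mathcal O(T\log T)$ rounds and at most $2T$ evaluations of $\nabla h$. In each round all components are evaluated at the same point. All these points and the output lie within distance $3R$ of $x_0$.
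\end{theorem}

Neither $L$ nor $M$ is an input of Algorithm 1. They enter only through the condition on $T$. To treat a nonsmooth regularizer, put
\[
\chi(t)=\min\{t,\ \operatorname{rank}(B)\log(2+t)\}.
\]

\begin{corollary}\label{comp}
Let Assumption \ref{A1} hold, let $f$ be $M$-smooth, and let $g$ be convex and $L_g$-Lipschitz, $L_g>0$. Suppose that \eqref{pb} has a solution within distance $R$ of $x_0$, and that $\Delta\ge\max\{\eps,F(x_0)-F^*\}$. Run Algorithm 1 with $h=g_\alpha\circ B$, $\alpha=\iota\eps/L_g^2$, accuracy $\eps/2$, gap bound $\Delta+\eps$ and
\[
T\ge C\Big(\N(R^2M/\eps)+\chi\big(\nm BL_gR/\eps\big)+\frac{n\ell+\sqrt{n\kappa}}b\Big).
\]
Then the output solves \eqref{pb} to accuracy $\eps$ with probability at least $3/4$. The run takes $\mathcal O(T\log T)$ rounds and at most $2T$ applications each of $B$, $B^T$ and $\mathrm{Prox}_{g^*/\alpha}$. In particular, $T=\tO(d+(n+\sqrt{n\kappa})/b)$ suffices.
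\end{corollary}

\subsection{Convergence of Algorithm 2}

\begin{theorem}\label{strong}
Let Assumption \ref{A1} hold, let $F$ be $\mu$-strongly convex and let $F(x_0)-F^*\le\Delta_0$. Consider one of two cases.
\begin{itemize}
\item[(a)] $F=f+h$ is $M$-smooth. Put $\Theta=0$.
\item[(b)] $F=f+g\circ B$, $f$ is $M$-smooth and $g$ is convex and $L_g$-Lipschitz. Each run of Algorithm 1 is made as in Corollary \ref{comp}. Put $\Theta=\chi(\nm BL_g/\sqrt{\mu\eps})$.
\end{itemize}
If $T\ge C\big(\N(M/\mu)+\Theta+(n+\sqrt{nL/\mu})/b\big)$, then Algorithm 2 reaches accuracy $\eps$ with probability at least $1-\zeta$. It uses $\mathcal O(k_0\log(2k_0/\zeta)\,T\log T)$ rounds.
\end{theorem}

\begin{remark}[\textbf{Comparison with SVRG-PDFP}]
The linear rate in \cite{ZZ} assumes that $g^*$ is strongly convex or that $BB^T=I$, and the ADMM variant discussed there needs full row rank of $B$. Case (b) gives a bound that is polylogarithmic in $1/\eps$ under none of these conditions, and it involves no error bound constant. The price is the additive term $\Theta$ and a much more expensive internal computation.
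\end{remark}

\subsection{Optimality}
Let $h=0$ and $x_0=0$. An \emph{admissible algorithm} may be randomized. In each round it chooses at most $b$ pairs $(i,x)$, possibly with different points $x$, and receives $f_i(x)$ and $\nabla f_i(x)$. Its queries and its output have norm at most some $R'$ that does not depend on $d$. For a class of problems, let $N^*(b)$ be the least $N$ such that some admissible algorithm with at most $N$ rounds reaches accuracy $\eps$, with probability at least $3/4$, on every problem of the class.

\begin{theorem}\label{opt}
Fix $L\ge\lambda_1\ge\lambda_2\ge\dots\ge0$, define $K$ by \eqref{K}, and assume $K\ge8$. Consider all finite sums, in all dimensions, that satisfy Assumption \ref{A1}, have a minimizer of norm at most $R$, and are $M$-smooth for some $M$ with $\lambda_j(M)\le\lambda_j$ for all $j$. Then
\[
\frac1C\ \le\ \frac{N^*(b)}{K+\frac nb\min\{K,1+\sqrt{\kappa/n}\}}\ \le\ C\log^2(n\kappa).
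\]
\end{theorem}

\begin{corollary}\label{glm}
Let $512\le\kappa\le n^3$. Consider, in all dimensions, the linear models $f_i(x)=\phi_i(\ip{a_i}x)$ that have a minimizer of norm at most $R$, where $\nm{a_i}\le1$ and $\phi_i$ is convex with $L$-Lipschitz derivative. The $a_i$ and $\phi_i$ are accessible only through the oracle. Then
\[
\frac1C\ \le\ \frac{N^*(b)}{\kappa^{1/3}+(n+\sqrt{n\kappa})/b}\ \le\ C\log^2(n\kappa).
\]
\end{corollary}

\begin{remark}[\textbf{Comparison with full batch methods}]
We omit logarithmic factors. In Theorem \ref{opt}, the speedup is proportional to $b$ exactly up to
\[
b^*=n\min\Big\{1,\ \frac{1+\sqrt{\kappa/n}}K\Big\}.
\]
The case $b=n$ shows that a full batch method needs order $K$ gradients, that is, $Kn/b$ rounds. Hence the best possible gain from sampling is the factor $n/\max\{b,b^*\}$. It decreases as the number of cores grows, which agrees qualitatively with the experiments in \cite{ZZ}. For linear models with $n\le\kappa\le n^3$ we get $b^*=\sqrt n\,\kappa^{1/6}$, while the worst case of \eqref{old} saturates at $b=\sqrt n$.
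\end{remark}

Table \ref{tab} collects the bounds in two special cases.

\begin{table}[ht]
\centering
\caption{Worst case number of rounds for $g=0$, without logarithmic factors.}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}
\hline
& Linear models, $512\le\kappa\le n^3$ & Dimension $d$\\ \hline
Accelerated minibatch methods \cite{AZ,MS} & $\sqrt\kappa+(n+\sqrt{n\kappa})/b$ & $\sqrt\kappa+(n+\sqrt{n\kappa})/b$\\
Full batch cutting planes \cite{NY} & $-$ & $nd/b$\\
Algorithm 1 & $\kappa^{1/3}+(n+\sqrt{n\kappa})/b$ & $d+(n+\sqrt{n\kappa})/b$\\ \hline
Lower bound (Corollary \ref{glm}) & $\kappa^{1/3}+(n+\sqrt{n\kappa})/b$ & $-$\\ \hline
\end{tabular}
\end{table}

\section{Examples.}
This section specializes the upper bounds. We report no numerical experiments.

\subsection{Graph guided logistic regression.}
Let $f_i(x)=\log(1+e^{-\ip{a_i}x})+\frac\mu2\nm x^2$, with $\nm{a_i}\le1$ and the labels absorbed in $a_i$. Let $g$ be a multiple of the $\ell_1$ norm, and let $B=[G;I]$ for a graph matrix $G$. Here $g^*$ is not strongly convex and $B$ does not have full row rank. Theorem \ref{strong}(b) gives $\tO(d+(n+\sqrt{n/\mu})/b)$ rounds. If $b\approx(n+\sqrt{n/\mu})/d$ lies in $[1,n]$, one run with this batch size uses $\tO(n+\sqrt{n/\mu})$ component gradients, and only $\tO(d)$ rounds, products with $B$ and $B^T$, and proximal steps.

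\subsection{Computerized tomography.}
The squared singular values of the Radon transform on a disc decay like $j^{-1/2}$ \cite{Na}. Suppose that the discretized data term is $M$-smooth with $\lambda_j\le\Lambda j^{-1/2}$. By Proposition \ref{prop}(iv), its contribution to Corollary \ref{comp} is
\[
\mathcal O\big((\Lambda R^2/\eps)^{2/5}+(n\ell+\sqrt{n\kappa})/b\big),
\]
with exponent $2/5$ in place of $1/2$. The total variation contributes the separate term $\chi(\nm BL_gR/\eps)$, which may be the larger one.

\section{Discussions and Conclusion.}
Localization and accelerated variance reduction can be combined at additive cost. Together with the lower bound, this gives the law \eqref{law} for the classes of Theorem \ref{opt}, at every batch size and up to logarithmic factors.

There are three limitations. First, Algorithm 1 uses exact moments of $\pi$ and very conservative constants, and we do not analyze an implementation by sampling. Second, the lower bound needs high dimension and bounded queries, so it does not settle the complexity in a fixed dimension. Third, we do not claim that the term $\chi$ is optimal. It would be useful to find a method with the same round complexity and cheap iterations.

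\appendix
\section{Appendix.}

\noindent\textbf{Proof of Proposition \ref{prop}.}
We may assume $H\ne0$. For (i), take $\rho=\lambda_1(H)$, $\rho=(\operatorname{tr}H)^{2/3}$ together with $\log_+t\le t$, and $\rho=1$. For (ii), take $\rho=(k+1)^2>\lambda_{k+1}(H)$. The first claim of (iii) follows on replacing $\rho$ by $t\rho$. For the second, use the parameter $\rho+\rho'$, Weyl's inequality
$\lambda_{2j}(H+H')\le\lambda_{2j-1}(H+H')\le\lambda_j(H)+\lambda_j(H')$,
and $\frac{\lambda+\lambda'}{\rho+\rho'}\le\max\{\frac\lambda\rho,\frac{\lambda'}{\rho'}\}$. For (iv), put $t=\Lambda^{1/(2+r)}$ and $\rho=t^2$. The sum is then at most $r\sum_{j\le t}\log(t/j)\le rt$. \qed

\medskip
\noindent\textbf{Proof of Lemma \ref{var}.}
By \cite[Theorem 2.1.5]{Ne04}, $\nm{\nabla f_i(y)-\nabla f_i(\tilde x)}^2\le2LD_{f_i}(\tilde x,y)$. The indices are independent, so the variance is at most $(2L/b)D_f(\tilde x,y)\le\mathcal V(y)$.

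Call a sampled gradient good if it is within $r=2\sqrt{\mathcal V(y)}$ of $\nabla F(y)$. By Chebyshev's inequality this has probability at least $3/4$. By Hoeffding's inequality, more than $q/2$ of the $q$ vectors are good with probability at least $1-e^{-q/8}$. In that case the selected ball has radius at most $2r$ and contains a good vector. Its center is therefore within $3r$ of $\nabla F(y)$. \qed

\medskip
The next lemma quantifies the effect of the kink in $U$.

\begin{lemma}\label{kink}
Let $\pi,z,\Sigma$ be as in (F1) and (F2), and let $U$ be defined from $v,v'$ as in Step 5. Let $p,p'$ and $\eta$ satisfy
\[
\sigma:=\nm p_\Sigma+\nm{p'}_\Sigma\le\sigma_0,\qquad s\nm{v-p}+s\nm{v'-p'}\le\eta .
\]
Then
\[
\log\E_\pi e^{-U}\le-4\delta\nm{p'-p}_\Sigma+\frac{\delta\sigma}4+\eta+\eta^2 .
\]
\end{lemma}

\begin{proof}
Define $U_0$ like $U$, with $p,p'$ in place of $v,v'$. Then $U\ge U_0-Z$, where
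$Z(w)=|\ip{v-p}{w-z}|+|\ip{v'-p'}{w-z}|$. By the Cauchy--Schwarz inequality,
\[
\log\E_\pi e^{-U}\le\tfrac12\log\E_\pi e^{-2U_0}+\tfrac12\log\E_\pi e^{2Z}.
\]
The function $Z$ is $(\eta/s)$-Lipschitz, and $\E_\pi Z\le\eta$ because $\Sigma\preceq s^2I$. By (F1), the second term is at most $\eta+\eta^2$.

For the first term we may assume $\sigma>0$. Put $Y=c_0(|\ip p{w-z}|+|\ip{p'}{w-z}|)/\sigma$ and $t=2\sigma/c_0\le1$. Then $2|U_0|\le tY$. By (F2) and convexity of the exponential, $\E_\pi e^Y\le2$. The exponential series gives
\[
e^{-2U_0}\le1-2U_0+(e^{tY}-1-tY)\le1-2U_0+t^2e^Y .
\]
Hence $\frac12\log\E_\pi e^{-2U_0}\le-\E_\pi U_0+t^2$. The linear part of $U_0$ has mean zero, so (F2) gives $\E_\pi U_0\ge\frac{c_0}4\nm{p'-p}_\Sigma=4\delta\nm{p'-p}_\Sigma$. Finally, $t^2\le4\sigma_0\sigma/c_0^2=\delta\sigma/4$.
\end{proof}

\begin{lemma}\label{tangent}
In an iteration of Algorithm 1, define for a convex differentiable $\varphi$ and a point $u$
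\[
Q(\varphi)=A\varphi(x)+c\varphi(\tilde x)+\gamma\varphi(u)-S\varphi(y')+\gamma\ip{\nabla\varphi(y')}{z'-z},
\]
with the values of $A$ and $x$ before Step 6. Let $\E_J$ be the expectation over the batch of Step 5. Then
\[
\E_J\,U(u)\le\beta Q(F)-\frac{\beta c}4\big(D_F(\tilde x,y)+D_F(\tilde x,y')\big).
\]
\end{lemma}

\begin{proof}
The definition of $y$ gives $\gamma(u-z)=A(x-y)+c(\tilde x-y)+\gamma(u-y)$. By convexity,
\[
\gamma\ip{\nabla\varphi(y)}{u-z}\le A\varphi(x)+c\varphi(\tilde x)+\gamma\varphi(u)-S\varphi(y)-cD_\varphi(\tilde x,y).
\]
The same holds with $(y',z')$ in place of $(y,z)$. Since $S(y'-y)=\gamma(z'-z)$, convexity also gives $S\varphi(y)\ge S\varphi(y')-\gamma\ip{\nabla\varphi(y')}{z'-z}$. Therefore
\begin{equation}\label{two}
\gamma\ip{\nabla\varphi(y)}{u-z}\le Q(\varphi)-cD_\varphi(\tilde x,y),\qquad
\gamma\ip{\nabla\varphi(y')}{u-z}\le Q(\varphi)-cD_\varphi(\tilde x,y').
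\end{equation}
Now write
\[
U(u)=\tfrac12\max\{\ip v{u-z},\ip{v'}{u-z}\}+\tfrac14\ip v{u-z}+\tfrac14\ip{v'}{u-z}.
\]
Apply \eqref{two} to $\varphi=F_J$, dropping the Bregman terms inside the maximum. This gives
\[
U(u)\le\beta Q(F_J)-\frac{\beta c}4\big(D_{F_J}(\tilde x,y)+D_{F_J}(\tilde x,y')\big).
\]
The right side is linear in $F_J$, and all its points and weights were fixed before $J$ was drawn. Taking the expectation proves the lemma.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{main}.}
Put $H=R^2M/\eps$. We have $n/b\ge1$ and $m\le2n/b$. So for $C$ large enough, \eqref{T} implies that for some $\rho>0$
\begin{equation}\label{cond}
\sqrt\rho+\sum_j\log_+\frac{\lambda_j(H)}\rho\le\frac{\iota T}{17},\qquad
\sqrt{\frac{m\kappa}b}\le\frac{\iota T}{672},\qquad
m\ell\le\frac{\iota T}{12}.
\end{equation}
Every update multiplies the density of $\pi$ by the exponential of a concave function. Thus (F1) and (F2) apply throughout the run.

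\smallskip
\emph{Part 1: the potential.}
Let $\widehat M$ have the eigenvectors of $M$ and the eigenvalues $(\eps/R^2)\max\{\lambda_j(H),\rho\}$. Put
\[
\Gamma=\frac{s^2\rho\eps}{R^2}\widehat M^{-1}\preceq s^2I,\qquad \nu=N(u,\Gamma),
\]
and, with $\KL$ the Kullback--Leibler divergence,
\[
\Psi=\KL(\nu\,\|\,\pi)+A\,(F(x)-F^*)+\tau c\,(F(\tilde x)-F^*)\ \ge0 .
\]
At the start of an epoch, the last two terms sum to $W(F(\tilde x)-F^*)$. Hence passing to a new epoch does not change $\Psi$. The formula for the divergence of two Gaussians shows that initially
\begin{equation}\label{init}
\Psi\le\frac{R^2}{2s^2}+\frac12\sum_j\log_+\frac{\lambda_j(H)}\rho+\iota T\le2\iota T .
\end{equation}
An update $\pi\leftarrow e^{-V}\pi$ changes $\KL(\nu\,\|\,\pi)$ by exactly
\begin{equation}\label{dkl}
\E_\nu V+\log\E_\pi e^{-V}.
\end{equation}
In Step 1 we may take $V(w)=\ip{z-x_0}{w-z}/(2s^2)$. With $r=\nm{z-x_0}>2R$, (F1) bounds \eqref{dkl} by
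\[
\frac{rR-r^2}{2s^2}+\frac{r^2}{8s^2}\le-\frac{r^2}{8s^2}\le-\frac{R^2}{2s^2}.
\]
So Step 1 terminates and does not increase $\Psi$. Also $\nm{z'-z}\le\delta s\le R$. All query points and the output are convex combinations of $x_0$ and of points $z,z'$. They therefore lie within $3R$ of $x_0$.

\smallskip
\emph{Part 2: one iteration.}
Condition on everything that precedes Step 5, and suppose that both pilot gradients satisfy the bound of Lemma \ref{var}. Put
\[
p=\beta\gamma P,\quad p'=\beta\gamma P',\quad \bar v=\beta\gamma\nabla F(y),\quad\bar v'=\beta\gamma\nabla F(y'),
\]
\[
\sigma=\nm p_\Sigma+\nm{p'}_\Sigma\le\sigma_0,\qquad
\eta=s\big(\nm{v-\bar v}+\nm{v'-\bar v'}+\nm{p-\bar v}+\nm{p'-\bar v'}\big).
\]
Let $\Psi$ and $\Psi^+$ be the potential before Step 5 and after Step 6. We claim that
\begin{equation}\label{drift}
\E_J\Psi^+-\Psi\le14\iota-\frac{\delta\sigma}4 .
\end{equation}

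The new $x$ is the average of the old $x$ and $y'$ with weights $(1-\beta)A$ and $\beta S$. By convexity, the last two terms of $\Psi$ increase by at most
\begin{equation}\label{e1}
\beta\big(SF(y')-AF(x)-cF(\tilde x)-\gamma F^*\big)\le-\beta Q(F)+\ip{\bar v'}{z'-z}+12\iota .
\end{equation}
Here we used $F(u)-F^*\le\iota\eps$ and $\gamma\eps\le12$, which holds because $W<T/\eps$.

By Step 3, $\ip p{z'-z}=-\delta\nm p_\Sigma$, and $\ip\xi{z'-z}\le\delta\nm\xi_\Sigma$ for every vector $\xi$. Thus
\begin{equation}\label{e2}
\ip{\bar v'}{z'-z}\le-\delta\nm p_\Sigma+\delta\nm{p'-p}_\Sigma+\delta\eta .
\end{equation}

Next we bound $\E_\nu U$. The function $F$ is convex and $\widehat M$-smooth. After a linear change of variables, \cite[Theorem 2.1.5]{Ne04} gives
\[
\nm{\nabla F(y')-\nabla F(y)}_{\widehat M^{-1}}^2\le\ip{\nabla F(y')-\nabla F(y)}{y'-y}.
\]
We have $y'-y=\gamma(z'-z)/S$, $S\ge W/2$ and
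\begin{equation}\label{sg}
s^2\gamma^2=\frac{144R^2W}{\iota\eps T^2}.
\end{equation}
With the first condition in \eqref{cond}, these give
\[
\nm{\bar v'-\bar v}_\Gamma^2\le\frac{288\rho}{\iota T^2}\ip{\bar v'-\bar v}{z'-z}\le\iota\cdot\delta\big(\nm{p'-p}_\Sigma+\eta\big).
\]
Hence $\nm{\bar v'-\bar v}_\Gamma\le\frac12(\iota+\delta\nm{p'-p}_\Sigma+\delta\eta)$. Since $\Gamma\preceq s^2I$, also $\nm{v'-v}_\Gamma\le\nm{\bar v'-\bar v}_\Gamma+\eta$. The triangle inequality in the definition of $U$ now yields
\begin{equation}\label{e3}
\E_\nu U\le U(u)+\tfrac14\nm{v'-v}_\Gamma\le U(u)+\iota+\delta\nm{p'-p}_\Sigma+\tfrac12\eta .
\end{equation}

Combine \eqref{dkl}, \eqref{e1}, \eqref{e2} and \eqref{e3} with Lemmas \ref{kink} and \ref{tangent}. The terms $\beta Q(F)$ cancel. With $D=D_F(\tilde x,y)+D_F(\tilde x,y')$ we obtain
\begin{equation}\label{e4}
\E_J\Psi^+-\Psi\le13\iota-\delta\nm p_\Sigma-2\delta\nm{p'-p}_\Sigma+\frac{\delta\sigma}4+\E_J(2\eta+\eta^2)-\frac{\beta cD}4 .
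\end{equation}
Since $\sigma\le2\nm p_\Sigma+\nm{p'-p}_\Sigma$, the three terms containing $\delta$ sum to at most $-\delta\sigma/4$. By Lemma \ref{var} and Minkowski's inequality,
\[
\E_J\eta^2\le49s^2\beta^2\gamma^2\Big(\sqrt{\mathcal V(y)}+\sqrt{\mathcal V(y')}\Big)^2\le\frac{196\,s^2\gamma^2L}b\,\beta D .
\]
Use $2\eta+\eta^2\le\iota+2\eta^2/\iota$, \eqref{sg}, $W=2mc$ and the second condition in \eqref{cond}. This gives
\[
\E_J(2\eta+\eta^2)\le\iota+\frac{672^2\,m\kappa}{\iota^2T^2b}\cdot\frac{\beta cD}4\le\iota+\frac{\beta cD}4 .
\]
Substituting in \eqref{e4} proves \eqref{drift}.

\smallskip
\emph{Part 3: the number of epochs.}
The values of $\beta$ in a completed epoch sum to $m$, so the epoch replaces $W$ by $W+m\gamma$. For $\omega=W\eps T/(144m^2)$ this reads $\omega\leftarrow\omega+\sqrt\omega$. Initially $\omega\ge\eps/\Delta$, by the third condition in \eqref{cond}. After $\ell$ epochs, $\omega\ge(\eps/\Delta)^{2^{-\ell}}\ge1/4$. From then on each epoch increases $\sqrt\omega$ by at least $1/3$. The outer loop ends when $\sqrt\omega\ge T/(12m)$. Hence at most
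\[
\ell+\frac T{4m}\le\frac T{2m}
\]
epochs are started.

Call an iteration \emph{capped} if $\beta<\min\{1,\tau\}$. In a capped iteration $\sigma=\sigma_0$. An uncapped iteration lowers $\tau$ by one or ends the epoch, so each epoch has at most $m$ of them. Thus the run has at most $T/2$ uncapped iterations.

The snapshots take at most $T/2$ rounds in total. An iteration forms $2q+2$ sampled gradients, at two rounds each, and evaluates $\nabla h$ only at $y$ and $y'$. This proves the stated counts.

\smallskip
\emph{Part 4: the probability of success.}
For the analysis, freeze the run at the first pilot gradient that violates the bound of Lemma \ref{var}. This happens with probability at most $2Te^{-q/8}\le1/8$, and it is decided before the batch of Step 5 is drawn. Let $\Psi_{\rm end}$ be the final potential of the frozen run, and let $N_{\rm cap}$ be its number of completed capped iterations. Summing \eqref{drift} over at most $T$ iterations and using \eqref{init}, we get
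\[
\E\,\Xi\le16\iota T,\qquad\text{where }\ \Xi=\Psi_{\rm end}+\frac{\delta\sigma_0}4N_{\rm cap}\ge0 .
\]
By Markov's inequality and the choice of $\iota$, we have $\Xi\ge\delta\sigma_0T/8$ with probability at most $1/8$.

So with probability at least $3/4$ the run is not frozen and $\Xi<\delta\sigma_0T/8$. Then $N_{\rm cap}<T/2$, and fewer than $T$ iterations were made. The run therefore ended because $W\ge T/\eps$. It follows that
$F(\tilde x)-F^*\le\Psi_{\rm end}/W\le\eps$. \qed

\medskip
\noindent\textbf{Proof of Corollary \ref{comp}.}
The domain of $g^*$ lies in the ball of radius $L_g$. Hence $F_\alpha=f+g_\alpha\circ B$ satisfies $F-\iota\eps/2\le F_\alpha\le F$. It is $(M+B^TB/\alpha)$-smooth \cite{Ne05}. A solution $u$ of \eqref{pb} satisfies $F_\alpha(u)\le\inf F_\alpha+\iota\eps/2$, and $F_\alpha(x_0)-\inf F_\alpha\le\Delta+\eps$. By Proposition \ref{prop}(i) and (iii),
\[
\N\big(2R^2(M+B^TB/\alpha)/\eps\big)\le C\big(1+\N(R^2M/\eps)+\chi(\nm BL_gR/\eps)\big).
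\]
So Theorem \ref{main} applies to $F_\alpha$ with accuracy $\eps/2$. On its success event, $F(\tilde x)\le\inf F_\alpha+\eps/2+\iota\eps/2\le F^*+\eps$. For the last claim, take $M=LI$ and use $\operatorname{rank}B\le d$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{strong}.}
Suppose that $F(x_k)-F^*\le\Delta_k$. By strong convexity, the minimizer is within $R_k=\sqrt{2\Delta_k/\mu}$ of $x_k$. For $\eps_k=\Delta_k/2$ we have $R_k^2/\eps_k=4/\mu$ and $\Delta_k/\eps_k=2$. Moreover $R_k/\eps_k\le3/\sqrt{\mu\eps}$, because $\Delta_k>\eps$ for $k<k_0$. Thus Theorem \ref{main} applies in case (a), and Corollary \ref{comp} applies in case (b). All runs of stage $k$ fail with probability at most $\zeta/k_0$. Otherwise $F(x_{k+1})-F^*\le\Delta_{k+1}$. A union bound over the stages gives the success probability. Evaluating $f$ at an output takes $m\le T$ rounds. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{opt}.}
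\emph{Upper bound.} Note that $\kappa\ge K^2\ge64$. Take $\Delta=LR^2$. By Proposition \ref{prop}(ii), $\N(R^2M/\eps)\le CK\log\kappa$. Theorem \ref{main} then gives an admissible algorithm with
\[
\mathcal O\big((K+(n+\sqrt{n\kappa})/b)\log^2(n\kappa)\big)
\]
rounds. Alternatively, apply Theorem \ref{main} to a sum consisting of one zero component, with $L=0$, and let $h$ be the given $f$. This needs $\mathcal O(K\log\kappa)$ gradients of $f$, at $\lceil n/b\rceil$ rounds each. The better of the two algorithms gives the claim.

\smallskip
\emph{Lower bound.} For $k\ge1$, let $e_1,\dots,e_k$ be a uniformly random orthonormal system in $\R^d$. Put $t_0=R/\sqrt k$, $t_j=\ip{e_j}x$, $\vartheta=t_0/(4k)$ and $\Lambda=16\eps k^2/R^2$. Define
\[
f=\sum_{j=1}^k\psi_j,\qquad\psi_j(x)=\frac\Lambda2\max\{t_{j-1}-t_j-\vartheta,\,0\}^2 .
\]
We call the $\psi_j$ links. The function $f$ vanishes at $t_0\sum_je_j$, a point of norm $R$. If $t_k\le\vartheta/2$, then $\sum_j(t_{j-1}-t_j-\vartheta)\ge t_0/2$, and hence
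\begin{equation}\label{bad}
f(x)\ge\frac{\Lambda t_0^2}{8k}=2\eps .
\end{equation}
Any sum of distinct links is $4\Lambda\Pi$-smooth, where $\Pi$ is the projector onto the span of the $e_j$. If $8k\le K$, then $4\Lambda\le\eps K^2/R^2\le\lambda_K\le\lambda_k$, so $f$ satisfies the spectral condition.

Suppose that each $f_i$ is a nonnegative combination of links, with coefficients independent of the $e_j$, and that the average of the $f_i$ is $f$. Consider an admissible algorithm with $N$ rounds. We run it against a modified oracle that has a state $j$, initially $1$. In state $j$ the oracle omits all links of index greater than $j$. The state increases by one after each round in which a queried component contains $\psi_j$.

When a round begins in state $j$, all earlier answers have involved only $\psi_1,\dots,\psi_{j-1}$. So this event, and the queries of that round, are determined by the random seed, the coefficients and $e_1,\dots,e_{j-1}$. Given these, each $e_l$ with $l\ge j$ is uniform on the unit sphere of a space of dimension at least $d-k$. Hence $\E\ip{e_l}x^2\le R'^2/(d-k)$ for each such query $x$. The same holds for an output made in state $j$.

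Take $d$ large. By Chebyshev's inequality and a union bound, with probability at least $9/10$ all these inner products are less than $\vartheta/2$ in absolute value. Then the omitted links vanish near all queries, so the modified run coincides with the true run. By \eqref{bad}, the algorithm then fails unless it has left state $k$. Therefore
\begin{equation}\label{succ}
\Pr(\text{success})\le\tfrac1{10}+\Pr(\text{the modified run leaves state }k).
\end{equation}
We now give three families of instances.

(a) Take $k=\lfloor K/8\rfloor$ and $f_i=f$ for all $i$. Assumption \ref{A1} holds because $4\Lambda\le\lambda_1\le L$. The state increases by at most one per round, so \eqref{succ} gives $N^*(b)\ge k$.

(b) Suppose that $k=\lfloor\min\{K,\sqrt{\kappa/n}\}/8\rfloor\ge1$. Choose random indices $i_1,\dots,i_k$ uniformly, without replacement if $k\le n/2$ and independently otherwise. Put $f_i=n\sum_{j:\,i_j=i}\psi_j$. Assumption \ref{A1} holds because $4n\Lambda\le L$.

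Condition on the seed, on all $e_l$ and on $i_1,\dots,i_{j-1}$. Then $i_j$ is uniform on at least $n/2$ indices, and the queries in state $j$ follow a fixed sequence until $i_j$ is hit. Call a state short if it is entered and then left within $n/(40b)$ rounds. Each state is short with probability at most $1/20$. By Markov's inequality, at least $k/2$ states are short with probability at most $1/10$. If $N\le kn/(80b)$, state $k$ can be left only in that event. By \eqref{succ}, $N^*(b)>kn/(80b)$.

(c) Let $d=1$ and $f_i(x)=\lambda_1x^2/2$, except that one uniformly random component has the additional term $\pm n\lambda_1Rx$, with a random sign. The minimizer is $\mp R$. An output that does not have its sign has error at least $\lambda_1R^2/2>\eps$. The special component is queried with probability at most $Nb/n$. So the success probability is at most $1/2+Nb/n$, and $N^*(b)\ge n/(4b)$.

Family (a) gives the first term of \eqref{law}. Family (b) gives the second term if $\sqrt{\kappa/n}\ge8$, and family (c) gives it otherwise. \qed

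\medskip
\noindent\textbf{Proof of Corollary \ref{glm}.}
A linear model is $M$-smooth for $M=\frac Ln\sum_ia_ia_i^T$, and $\operatorname{tr}M\le L$. By Proposition \ref{prop}(i), $\N(R^2M/\eps)\le2\kappa^{1/3}$. Theorem \ref{main} with $\Delta=LR^2$ gives the upper bound.

For the lower bound, note that each link is a function of one linear form and has a $2\Lambda$-Lipschitz gradient. In family (a), take $k=\lfloor\kappa^{1/3}/8\rfloor$, so that $1\le k\le n/8$. Assign each link to its own $\lfloor n/k\rfloor$ components with coefficient $n/\lfloor n/k\rfloor\le2k$, and let the remaining components be zero. Since $4k\Lambda=64\eps k^3/R^2\le L$, this is a linear model of the required kind, and \eqref{succ} gives $N^*(b)\ge k$. In family (b), take $k=\lfloor\sqrt{\kappa/n}/8\rfloor\le n/8$. The indices $i_j$ are then distinct, so the instance is a linear model. Family (c) with $\lambda_1=L$ also consists of linear models. The three bounds together give the claim. \qed

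\end{document}
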